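# The Exact Communication Cost of Local-Training ADMM in Decentralized Actor–Critic Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ren, Bastianello, Parisini and Malikopoulos proposed a decentralized actor–critic method in which agents take $\tau$ local steps between exchanges. They report $\mathcal O(\varepsilon^{-1}\tau^{-1})$ communication rounds for accuracy $\varepsilon$. We determine how far this can be improved. Let $\chi$ be the condition number of the graph Laplacian. On every connected graph, the optimally tuned method needs $\Theta(\chi/\varepsilon)$ rounds for small $\varepsilon$, however large $\tau$ is. For large $\chi$ we find the sharp step-size threshold and the leading constant. We then allow an arbitrary local solver. If the team objective has condition number $\kappa$ and the individual objectives need not be concave, every scheme of the same type needs $\Omega(\kappa\chi)$ rounds per digit of accuracy. This is the square of what local training achieves for strongly concave agents. Finally, one more stored vector per agent lowers the cost of stationarity to $\mathcal O(\sqrt\chi/\varepsilon)$ rounds.

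## I. Introduction

In cooperative multi-agent reinforcement learning, agents with private rewards must agree on a policy by talking to their neighbors. Messages often cost more than computation, so it is natural to train for a while between exchanges. The algorithm of [1] does this by combining private critics with local-training ADMM (LT-ADMM) [2]. This paper asks how much communication that design can save.

### A. Background on Local Training

LT-ADMM belongs to a family of methods in which each agent stores a parameter and a correction to its own gradient. Other members are EXTRA [3], exact diffusion [4], local exact diffusion [5], decentralized ADMM [6] and ProxSkip [7].

When every local objective is strongly concave, local work provably helps. For example, decentralized ProxSkip needs $\mathcal O(\sqrt{\kappa\chi})$ rounds per digit when $\kappa\ge\chi$ [7]. An agent's expected reward, however, is generally not concave in the policy parameter, even near a maximizer of the team objective.

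### B. Overview of This Work

We prove the following.

- *A sharp threshold on every graph:* Above an explicit actor step size, the algorithm of [1] can stay away from stationarity forever. This happens with exact gradients and a common initial policy. For large $\chi$, it converges just below that step size.
- *The exact number of rounds:* With the best tuning, the algorithm needs $(2+o(1))\chi/\varepsilon$ rounds.
- *A lower bound for arbitrary local training:* No choice of local solver improves on $\kappa\chi$ rounds per digit, and one gradient step per round already attains this order.
- *A remedy:* A running average of the agent's own past policies reduces $\chi/\varepsilon$ to $\sqrt\chi/\varepsilon$, with no extra messages.

### C. Comparison with the State of the Art

**Table I.** Communication rounds when local objectives need not be concave.

| Goal | Methods | Earlier results | This work |
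|---|---|---|---|
| Stationarity | First-order methods | $\tilde\Theta(\sqrt\chi/\varepsilon)$, worst graph [8], [9] | $\mathcal O(\sqrt\chi/\varepsilon)$ with three stored vectors |
| Stationarity | LT-ADMM | Guarantee of order $\chi^{3/2}/\varepsilon$ at best [1] | $\Theta(\chi/\varepsilon)$, every graph |
| Stationarity | EXTRA | $\mathcal O(\chi/\varepsilon)$ [10] | $\Theta(\chi/\varepsilon)$, every graph |
| One digit | Two stored vectors, any local solver | $\Omega(\sqrt{\kappa\chi})$ for first-order solvers [11] | $\Theta(\kappa\chi)$, worst graph |

To our knowledge, no earlier lower bound shows that the factor $\chi$ must multiply $1/\varepsilon$ or $\kappa$ for these methods. The closest work is [12]. It studies two-vector methods with one gradient per round and gives a lower bound of order $\max\{\kappa,\chi\}$ over time-varying graphs.

We borrow three ideas. Bounding a time-invariant method through its characteristic polynomial follows [13]. Planar cycles were used against the heavy-ball method in [14]. The running average is the smoothing device of [15].

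The rate $\sqrt\chi/\varepsilon$ is already known, up to logarithms, from multi-step gossip [8], [9]. We include our version to show what causes the lower bounds.

*Notation.* Bars denote averages over agents, and hats denote deviations from those averages. The letters $c,C$ denote positive absolute constants that may change between lines. The constants $c_\eta,C_\eta$ depend only on $\eta$.

## II. Problem Formulation

There are $N\ge2$ agents, who maximize $J=\frac1N\sum_iJ_i$ over $\omega\in\mathbb R^d$.

**Assumption 1.** The graph is undirected and connected. Its Laplacian $\mathcal L$ has smallest nonzero eigenvalue $\lambda_l$ and largest eigenvalue $\lambda_u$. We set $\chi=\lambda_u/\lambda_l$.

**Assumption 2.** Each $J_i:\mathbb R^d\to[0,1]$ is $C^2$, with $\|\nabla^2J_i\|\le1$.

It follows that $\|\nabla J_i\|\le\sqrt2$. For range $\Delta$ and Hessian bound $L$, rescaling replaces $1/\varepsilon$ by $L\Delta/\varepsilon$ throughout.

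**Assumption 3.** At local step $t$ of round $k$, agent $i$ has iterate $\phi^i_{k,t}$ and uses an estimate $g^i_{k,t}$ with
$$\mathbb E\|g^i_{k,t}-\nabla J_i(\phi^i_{k,t})\|^2\le\sigma .$$

The errors may be biased and dependent. The critic enters the actor analysis of [1] only through this inequality. We also use the convergence metric of [1]:
$$\mathcal D_k=\mathbb E\Big[\|\nabla J(\bar\omega_k)\|^2+\frac1\tau\sum_{t<\tau}\|\bar g_{k,t}\|^2\Big].$$

**Remark 1 (our examples are policy optimization problems).** Each hard instance below has the form $J_i=\sum_{j=0}^3c_{ij}f_j$. Here $|c_{ij}|\le1$, $|f_j|\le1$, and the first two derivatives of $f_j$ are bounded by absolute constants.

Take one state and horizon one. Agent 1 draws independent signs $A_0,\dots,A_3$ with means $f_j(\omega)/2$, and every other agent has a single action. Agent $i$ receives $8+2\sum_jc_{ij}A_j\in[0,16]$, whose mean is $8+J_i(\omega)$. The reward, mixing and score assumptions of [1] then hold with absolute constants.

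The critic acts only as a baseline here. Hence the estimator of [1], with batch size $B$, is unbiased and has variance $\mathcal O(1/B)$. We prove the lower bounds for $\sigma=0$. By continuity, the finite-horizon bounds persist for all sufficiently large $B$.

## III. Algorithm Design

### A. The algorithm of [1]

All policies and bridge variables start at zero. In round $k$, agent $i$ sets $\phi^i_{k,0}=\omega^i_k$ and computes
$$\phi^i_{k,t+1}=\phi^i_{k,t}+\alpha g^i_{k,t}-\beta\sum_{j\in\mathcal N_i}(\rho\omega^i_k-z_{ij,k}),\qquad 0\le t<\tau, \tag{1}$$
$$\omega^i_{k+1}=\phi^i_{k,\tau},\qquad z_{ij,k+1}=\tfrac12(z_{ij,k}-z_{ji,k})+\rho\omega^j_{k+1}. \tag{2}$$

A *tuning* is any choice of $\alpha,\rho>0$, $\tau\ge1$ and $\beta$ with $1\le\beta\tau\rho\lambda_u<2$. This is the range of $\beta$ in [1], but we place no restriction on $\alpha$. Define
$$\alpha^\star=\tfrac12\beta\rho\lambda_l,\qquad\text{so that}\qquad \frac1{2\chi}\le\alpha^\star\tau<\frac1\chi .$$

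Put $y^i_k=\frac\beta\alpha\sum_{j\in\mathcal N_i}(z_{ij,k}-\rho\omega^i_k)$. By (2), $z_{ij,k}+z_{ji,k}=\rho(\omega^i_k+\omega^j_k)$ for all $k$. Substituting this identity gives
$$\phi_{k,t+1}=\phi_{k,t}+\alpha(g_{k,t}+y_k),\qquad y_{k+1}=y_k-\frac{\beta\rho}{2\alpha}\mathcal L(2\omega_{k+1}-\omega_k). \tag{3}$$
In particular, $\bar y_k=0$. For $\tau=1$ this is the EXTRA recursion.

### B. Arbitrary local solvers

A *local solver* is any map $\mathsf S$ that takes a function $F$ and a point $\omega$ and returns a point. We require that $\mathsf S(F,\omega)=\omega$ whenever $\nabla F(\omega)=0$. The solver may inspect all of $F$ and compute without limit.

A *two-vector scheme* consists of two local solvers $\mathsf S,\mathsf M$ and two real gains $\theta_1,\theta_2$. These are the same for all agents and rounds. Starting with $\bar y=0$, and writing $F_i=J_i+\langle y^i,\cdot\rangle$, it repeats
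$$m^i=\mathsf M(F_i,\omega^i),\qquad \omega^i\leftarrow\mathsf S(F_i,\omega^i)-\theta_1(\mathcal Lm)^i,\qquad y^i\leftarrow y^i-\theta_2(\mathcal Lm)^i. \tag{4}$$

We assume that the solvers' outputs are differentiable in $(\omega^i,y^i)$ at the solution. The *convergence factor* is the spectral radius of the Jacobian of (4) there, restricted to $\bar y=0$.

The class contains the following methods.

- Recursion (3), where $\mathsf S$ takes $\tau$ gradient steps, $\mathsf M=2\mathsf S-\omega$ and $\theta_1=0$.
- Exact diffusion and local exact diffusion, where $\mathsf M=\mathsf S$ takes gradient steps.
- The ADMM of [6] on a regular graph, where $\mathsf M=\mathsf S$ is an exact proximal step.

Accelerated and Newton-type local solvers are allowed as well.

### C. The anchored algorithm

Let $\nu=1/(16\sqrt\chi)$. Each agent stores one more vector, which it never transmits:
$$\xi^i_0=0,\qquad \xi^i_{k+1}=\xi^i_k+\nu(\omega^i_k-\xi^i_k).$$
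It subtracts $\frac\nu\tau(\omega^i_k-\xi^i_k)$ from the right side of (1). Nothing else changes.

## IV. Convergence Analysis and Discussion

Assumptions 1–3 hold throughout. The proofs are in the appendices.

**Theorem 1 (step-size threshold).** Fix $\eta\in(0,1)$, a graph and a tuning of (1)–(2).

(a) If $\alpha\le(1-\eta)\alpha^\star$ and $\chi\ge C_\eta$, then
$$\frac1K\sum_{k<K}\mathcal D_k\le\Big(1+\frac{C_\eta}\chi\Big)\frac2{\alpha\tau K}+C_\eta\sigma .$$
If $\alpha\le c\,\alpha^\star$, the left side is at most $C/(\alpha\tau K)+C\sigma$ for every $\chi$.

(b) If $\alpha\ge(1+\eta)\alpha^\star$, there is an instance with $d=3$ and $\sigma=0$ such that
$$\|\nabla J(\bar\omega_k)\|\ge\frac{c_\eta}{N\chi}\qquad\text{for all }k\ge C\sqrt\chi .$$

Let $K^\star(\varepsilon)$ be the least $K$ for which some tuning achieves $\frac1K\sum_{k<K}\mathcal D_k\le\varepsilon$ on all instances with $\sigma=0$. The tuning may depend on the graph and on $\varepsilon$.

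**Corollary 1 (number of rounds).** For every connected graph and every $\varepsilon\le c(N\chi)^{-2}$,
$$c\chi/\varepsilon\le K^\star(\varepsilon)\le C\chi/\varepsilon .$$
If $\chi\ge C_\eta$ and $\varepsilon\le c_\eta(N\chi)^{-2}$, then $|\varepsilon K^\star(\varepsilon)/\chi-2|\le\eta$.

The next result uses the Cartesian product of complete graphs $K_4\square K_4\square K_n$ with $n\ge4$. It has $\lambda_l=4$, $\lambda_u=n+8$ and $\chi=2+n/4$.

**Theorem 2 (arbitrary local solvers).** On this graph, for every $\mu\in(0,\frac14]$, there are two instances with $d=1$ and the following properties. In both, $J$ has the unique maximizer $0$, with $J''(0)=-\mu$. Every two-vector scheme, even one designed for this graph and this $\mu$, has convergence factor at least
$$1-1000\,\mu/\chi$$
on one of them. Conversely, (3) with $\tau=1$ and $\alpha=c\,\alpha^\star$ has convergence factor at most $1-c\mu/\chi$ on both.

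With $\kappa=1/\mu$, this is $\Theta(\kappa\chi)$ rounds per digit.

**Theorem 3 (one more vector).** On every connected graph, and for every tuning with $\alpha\tau\le c/\sqrt\chi$, the anchored algorithm satisfies
$$\frac1K\sum_{k<K}\mathcal D_k\le\frac C{\alpha\tau K}+C\sigma .$$

### A. Discussion

*a) The number of local steps.* In the notation of [1], one has $(1+2\rho^2\lambda_u^2)\beta_0\ge144\tau\chi$ and $\|\widehat{\mathbf V}^{-1}\|\ge1/\sqrt3$. The condition $\alpha\le\bar\alpha_4$ there thus forces $\alpha\tau\le\chi^{-3/2}/27$, which cancels the reported factor $\tau^{-1}$. Corollary 1 shows that no sharper analysis can restore that factor. The power of $\chi$ can be lowered from $3/2$ to $1$, and no further.

*b) The mechanism.* Under (3), the slowest disagreement mode oscillates with frequency of order $\chi^{-1/2}$, but its damping is only of order $\chi^{-1}$. Concave objectives add damping. Positive curvature removes it, and curvature $\alpha^\star/\alpha$ cancels it exactly, for every $\tau$. The anchor supplies damping of order $\chi^{-1/2}$ regardless of the objectives.

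*c) Rings.* The experiments in [1] use a ring, for which $\chi\sim N^2/\pi^2$. The guarantee of [1] is then of order $N^3/\varepsilon$ at best. The true cost is asymptotically $2N^2/(\pi^2\varepsilon)$, and the anchored algorithm needs $\mathcal O(N/\varepsilon)$ rounds.

*d) Scope.* The lower bounds concern (1)–(2) and the class (4). They do not cover time-varying gains, agent-specific rules, or methods that send two vectors per round. We do not claim that the orbit in Theorem 1(b) survives noise. On the instances of Theorem 2, however, Appendix D shows that the optimum itself can be linearly unstable for (3) once $\alpha>4\alpha^\star$.

## V. Concluding Remarks

Without concavity of the individual objectives, extra local computation does not lower the worst-case order of communication for the methods studied here. For LT-ADMM, one extra stored vector saves a factor of $\sqrt\chi$.

Two questions remain. One is whether Theorem 2 extends to schemes with two messages, such as gradient tracking. The other is how many stored vectors a time-invariant scheme needs to reach $\sqrt{\kappa\chi}$ rounds per digit. We have not addressed the sample complexity of the critic.

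## Appendix A. Preliminary Transformation

Write $a=\alpha\tau$ and $G_k=\frac1\tau\sum_tg_{k,t}$. The nonzero eigenvalues $w$ of $\beta\tau\rho\mathcal L$ lie in $[w_l,2)$, where $w_l=2\alpha^\star\tau\in[1/\chi,2/\chi)$.

Let $\zeta$ denote the forward shift in $k$, and put $s=\zeta-1$. On the eigenspace of $w$, (3) becomes
$$\Pi_w\,\hat\omega=a\,s\,\hat G,\qquad \Pi_w(\zeta)=s^2+w(\zeta-\tfrac12), \tag{5}$$
with zero initial conditions.

**Lemma 1.** Both roots of $\Pi_w$ have modulus $\sqrt{1-w/2}$. On $|\zeta|=1$,
$$\frac1{|\Pi_w|}\le\frac{\sqrt8}{w^{3/2}},\qquad \frac{|s|^2}{|\Pi_w|}\le\frac C{\sqrt w},\qquad \frac{|s|}{|\Pi_w|}\le\frac2w+\frac C{\sqrt w}.$$
The mean of $|\Pi_w|^{-2}$ over the unit circle is at most $8/w^2$.

*Proof.* The discriminant is $w^2-2w<0$ and the constant term is $1-w/2$. This gives the modulus of the roots.

For $\zeta=e^{\mathrm i\varphi}$ and $p=\sin^2(\varphi/2)$,
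$$\Pi_w/\zeta=\tfrac w2-(4-w)p+\mathrm i\,\tfrac w2\sin\varphi. \tag{6}$$
Hence $|\Pi_w|^2=w^3/8+8(2-w)(p-w/8)^2$, which proves the first bound. The second follows from $s^2=\Pi_w-w(\zeta-\frac12)$. The third follows from (6), the second bound, and $|s|\le|\sin\varphi|+|s|^2/2$.

For a real polynomial $\Pi=\zeta^2+a_1\zeta+a_2$ with both roots in the open unit disc, the mean of $|\Pi|^{-2}$ is
$$\frac{1+a_2}{(1-a_2)\Pi(1)\Pi(-1)} .$$
This is the variance formula for a second-order autoregression. Here $1-a_2=\Pi_w(1)=w/2$ and $\Pi_w(-1)\ge1$. ∎

## Appendix B. Proof of Theorem 1(a)

For an array $X$, define
$$\|X\|_K^2=\sum_{k<K}\frac1{N\tau}\sum_{i,t}\mathbb E\|X^i_{k,t}\|^2 .$$
Let $D^i_k=\nabla J_i(\bar\omega_k)$, and set
$$\Gamma=\|\bar D\|_K,\qquad U=\|\bar g\|_K,\qquad R=\|g-D\|_K .$$
Then $\sum_{k<K}\mathcal D_k=\Gamma^2+U^2$ and $R\le\sqrt{K\sigma}+\|\phi-\bar\omega\|_K$.

*Ascent.* We have $\bar\omega_{k+1}=\bar\omega_k+a\bar G_k$. Apply smoothness and the identity $2\langle x,x'\rangle=\|x\|^2+\|x'\|^2-\|x-x'\|^2$, then sum over $k$. This gives
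$$\Gamma^2+(1-a)U^2\le2/a+R^2. \tag{7}$$

*Deviation from the average.* Split $G=(G-D)+D$. The first part has norm at most $R$. The backward difference of $D$ consists of an initial impulse of size at most $\sqrt2$ and of increments with norm at most $aU$.

All filters below are causal and stable. By (5), Lemma 1 and Parseval's identity,
$$\|\hat\omega\|_K\le a\Big(\frac2{w_l}+\frac C{\sqrt{w_l}}\Big)R+\frac{Ca^2}{w_l^{3/2}}U+\frac{Ca}{w_l},$$
$$\|s\,\omega\|_K\le aU+\frac{Ca}{\sqrt{w_l}}R+\frac{Ca^2}{w_l}U+\frac{Ca}{w_l}.$$

Within a round,
$$\phi_{k,t}-\omega_k=\frac t\tau(\omega_{k+1}-\omega_k)+\alpha\sum_{t'<t}(g_{k,t'}-G_k), \tag{8}$$
and the last term has norm at most $aR$. Put $\vartheta=\alpha/\alpha^\star=2a/w_l\le1$. Combining the bounds gives
$$R\le\sqrt{K\sigma}+\vartheta\big[R+C\chi^{-1/2}(R+U)+C\big].$$

*Conclusion.* If $\vartheta\le1-\eta$ and $\chi\ge C_\eta$, this yields $R^2\le C_\eta(K\sigma+U^2/\chi+1)$. Substitute into (7) and use $a\le1/\chi$ to get the first claim.

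If $\vartheta\le c$, it yields $R\le2\sqrt{K\sigma}+U/4+1$ for every $\chi$. Then (7) gives the second claim. ∎

## Appendix C. Proofs of Theorem 1(b) and Corollary 1

We make the agents orbit their average in a plane. A third coordinate serves as a clock that starts the rotation. We then place a slope at the average, in the objective of an agent that never goes there.

Set
$$h=\frac{\alpha^\star}\alpha\le\frac1{1+\eta},\qquad P_j=\frac{(1+\alpha h)^j-1}h,\qquad P=P_\tau .$$
Since $ah=w_l/2<1$, we have $a\le P\le2a$ and $Ph<2$.

Define $\varphi\in(0,\pi/2)$ by $2-2\cos\varphi=Ph$. Put $n=\lfloor\pi/(2\varphi)\rfloor\ge1$ and $\Lambda=na$. Then $n\asymp\sqrt\chi$ and $\Lambda\ge c/\sqrt\chi$.

Fix a smooth nondecreasing function $\varrho$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $\varrho(\frac12)=\frac12$.

### A planar orbit

For $b>0$, let $e_m=b\,(1,\varrho(m/(n\tau)))\in\mathbb R^2$. Start from $q_{(0)}=\tilde y_0=0$, and write $q_k=q_{(k\tau)}$. For $k\tau\le m<(k+1)\tau$, define
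$$q_{(m+1)}=q_{(m)}+\alpha(hq_{(m)}+e_m+\tilde y_k),\qquad \tilde y_{k+1}=\tilde y_k-h(2q_{k+1}-q_k). \tag{9}$$

**Lemma 2.** For all $m$, we have $\|q_{(m)}\|\le C\Lambda b$ and $\|q_{(m+1)}-q_{(m)}\|\le C\alpha b$. For all $m\ge n\tau$, we have $\|q_{(m)}\|\ge R_0:=c\Lambda b$.

*Proof.* Let $r_k=hq_k+e_{k\tau}+\tilde y_k$, and write $e_m-e_{m-1}=(0,\Delta_m)$. Then $\Delta_m\ge0$ and $\sum_m\Delta_m=b$. With sums over $k\tau<m\le(k+1)\tau$, (9) gives
$$q_{k+1}=q_k+Pr_k+\sum_mP_{(k+1)\tau-m}(0,\Delta_m),\qquad r_{k+1}=r_k+\sum_m(0,\Delta_m)-hq_{k+1}. \tag{10}$$

*Upper bounds.* Without the sums, (10) preserves the form
$$h\|q\|^2+P\|r\|^2+Ph\langle q,r\rangle .$$
Since $Ph<2$, its square root divided by $\sqrt P$ is a norm equivalent to $\|r\|+\|q\|/\Lambda$, with absolute constants. This norm starts at $b$, and each increment adds at most $C\Delta_m$.

Thus $\|r_k\|\le Cb$ and $\|q_k\|\le C\Lambda b$. Within a round, each step has length at most $\alpha(1+\alpha h)^\tau(\|r_k\|+b)\le C\alpha b$. This proves both upper bounds.

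*Lower bound.* The first coordinate of (10) is unforced. Therefore
$$q_{k,1}=Pb\,\frac{\sin k\varphi}{\sin\varphi}\ge\frac2\pi abk\qquad(0\le k\le n).$$
Let $X_k=\det(q_k,r_k)$ and $l_m=P_{(k+1)\tau-m}/P$. From (10),
$$X_{k+1}-X_k=\sum_m\big[(1-l_m)q_{k+1,1}+l_mq_{k,1}\big]\Delta_m .$$

Convexity of $j\mapsto P_j$ gives $0\le l_m\le k+1-m/\tau$. So for $m\le n\tau$ the bracket is at least $\frac2\pi ab\,m/\tau$. The increments with $m\ge n\tau/2$ sum to at least $b/2$. Hence
$$X_k=X_n\ge\frac{\Lambda b^2}{2\pi}\qquad(k\ge n).$$
In round $k\ge n$, all local iterates lie on the line $q_k+\mathbb Rr_k$. Its distance from the origin is $X_k/\|r_k\|\ge c\Lambda b$. ∎

### The instance

Let $c_1=1/20$, and let $c_2>0$ be small in terms of $\eta$. Set
$$\delta=c_1\min\{1,1/\Lambda\},\qquad \ell=\Lambda\delta,\qquad b=c_2\min\{\delta,\ell\}.$$
By Lemma 2, $\|q_{(m)}\|\le\ell\le c_1$ for all $m$. Also
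$$\ell\ge R_0\ge c_\eta\min\{1,\Lambda^2\}\ge c_\eta/\chi .$$

Choose the following auxiliary functions.

- $\Phi$ is a radial $C^2$ function on $\mathbb R^2$ that equals $\|u\|^2/2$ for $\|u\|\le c_1$. It satisfies $0<\Phi\le\frac14$ away from the origin, and $\|\nabla^2\Phi\|\le1$.
- $T$ is a nondecreasing $C^2$ function with $T'=\delta$ on $[0,2\ell]$, $0\le T\le\frac14$ and $|T''|\le\frac12$.
- $S$ is a $C^1$ curve with $S(m\alpha\delta)=q_{(m)}$, obtained by interpolating consecutive points with $\varrho$. It satisfies $\|S\|\le\ell$ and $\|S'\|\le Cb/\delta\le C$.

Put $\Xi(u)=1-\varrho(\|u\|-1)$ and $e(x)=b(1,\varrho(x/\ell))$. For $\omega=(u,x)\in\mathbb R^2\times\mathbb R$, define
$$f_0=\tfrac14+h\Phi(u)+T(x),\qquad f_1=\Xi(u/\ell)\langle e(x),u\rangle,$$
$$f_2=-\int_0^x\langle e',S\rangle,\qquad f_3=c_2R_0\,u_1\,\Xi(2u/R_0)\,\varrho(x/\ell-1).$$
The integrand in $f_2$ is zero outside $[0,\ell]$.

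Let $v$ be a Laplacian eigenvector for $\lambda_l$, scaled so that $\|v\|_\infty=v_{i^*}=1$ for some $i^*$. Set
$$J_i=f_0+v_if_1+v_i^2f_2+\mathbf 1\{i=i^*\}f_3 .$$

The function $f_0$ takes values in $[\frac14,\frac34]$, and its Hessian has norm at most $1/(1+\eta)$. The values and Hessians of $f_1,f_2,f_3$ are $\mathcal O(c_2)$, because $b/\ell\le c_2$ and $R_0\le\ell$. So Assumption 2 holds for small $c_2$.

### The trajectory

Define $x_0=0$ and $x_{m+1}=x_m+\alpha T'(x_m)$. This sequence is nondecreasing, and $x_m=m\alpha\delta$ for $m\le2n\tau$. In particular, $e(x_m)=e_m$.

We claim that after $m$ local steps in total, agent $i$ is at $(v_iq_{(m)},x_m)$, and that $y^i_k=(v_i\tilde y_k,0)$.

At the claimed position of agent $i^*$, either $x_m\le\ell$ or $\|q_{(m)}\|\ge R_0$. In both cases $\nabla f_3=0$. Hence, for every $i$,
$$\nabla_uJ_i=v_i(hq_{(m)}+e_m),$$
$$\partial_xJ_i=T'(x_m)+v_i^2\langle e'(x_m),q_{(m)}-S(x_m)\rangle=T'(x_m).$$
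The last equality uses $S(x_m)=q_{(m)}$ for $m\le n\tau$, and $e'(x_m)=0$ afterwards. Since $\frac{\beta\rho}{2\alpha}\mathcal Lv=hv$, recursion (3) reduces to (9). The claim follows by induction.

Because $\bar v=0$, we get $\bar\omega_k=(0,x_{k\tau})$. For $k\ge2n$ we have $x_{k\tau}\ge2\ell$, and so
$$\partial_{u_1}J(\bar\omega_k)=\frac{c_2R_0}N\ge\frac{c_\eta}{N\chi}.$$
This proves Theorem 1(b). ∎

### Proof of Corollary 1

The upper bounds follow from Theorem 1(a), with $\beta\tau\rho\lambda_u$ close to $2$.

For the lower bound, suppose a tuning succeeds in $K$ rounds, where $\varepsilon\le c_\eta(N\chi)^{-2}$.

The common objective $J_i=\frac12(1+\sin x)$ has $\mathcal D_0\ge\frac14$, so $K\ge1/(4\varepsilon)$. At least half of the rounds therefore fall in the range of Theorem 1(b). That theorem forces $\alpha<(1+\eta)\alpha^\star$, and hence $a<(1+\eta)/\chi$.

Now take a common objective of one variable with slope $\delta'$ on $[0,(1-\eta)/\delta']$, where $2\delta'^2=(1+\eta)\varepsilon$. For small $\varepsilon$, it extends to a function satisfying Assumption 2. While the iterates remain in this interval, $\mathcal D_k=2\delta'^2>\varepsilon$. They advance by $a\delta'$ per round, so
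$$K>\frac{1-\eta}{a\delta'^2}\ge\frac{2(1-\eta)}{(1+\eta)^2}\cdot\frac\chi\varepsilon .$$
Taking $\eta=\frac12$ gives the first claim. Rescaling $\eta$ gives the second. ∎

## Appendix D. Proof of Theorem 2

*Instances.* Let $h_\pm=\pm\frac12-\mu$ and $J_\pm=\frac12+h_\pm\Phi$, with $\Phi$ restricted to a line. Half of the agents receive each type, so $J=\frac12-\mu\Phi$.

Let $\psi=(1,1,-1,-1)$. Instance I assigns types by the signs of $\psi\otimes\mathbf 1\otimes\mathbf 1$. Instance II uses $\psi\otimes\psi\otimes\mathbf 1$. These are Laplacian eigenvectors with eigenvalues $4$ and $8$, respectively.

*Linearization.* Near the solution $(\omega,y)=0$, both solvers return $\omega$ on the line $h\omega+y=0$. Their differentials therefore have the form
$$\mathsf S=\omega+P(h\omega+y),\qquad \mathsf M=\omega+P'(h\omega+y).$$
The numbers $P,P'$ depend only on the agent's type.

The linearized agent maps the input $-(\mathcal Lm)^i$ to the output $m^i$. With $s=\zeta-1$, its characteristic polynomial is $A(s)$ and its transfer function is $B(s)/A(s)$, where
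$$A(s)=s(s-hP),\qquad B(s)=\theta_2P+Qs,\qquad Q=(1+hP')\theta_1+P'\theta_2 .$$

Suppose both convergence factors are at most $1-\gamma$, with $\gamma>0$. We show that $\gamma\le864\mu/\chi$.

*Modes supported on one type.* Consider instance I. Tensor $(1,-1,0,0)$ or $(0,0,1,-1)$ with the constant eigenvector or a top eigenvector of $K_4\square K_n$. The resulting vectors are supported on one type and have eigenvalue $\lambda\in\{4,\lambda_u\}$.

Each gives an invariant subspace with characteristic polynomial
$$A+\lambda B=s^2+(\lambda Q-hP)s+\lambda\theta_2P .$$
Both roots satisfy $|1+s|<1$. Hence, for both types and both values of $\lambda$,
$$\theta_2P>0,\qquad 0<\lambda Q-hP<4. \tag{11}$$

Thus $P_+$ and $P_-$ have the same sign, and one type has $hP>0$. For that type, $4Q>hP$ gives $(\chi-1)hP<\lambda_uQ-hP<4$. Since $|h_\pm|\ge\frac14$ and $\chi\ge3$,
$$\frac1{|P_+|}+\frac1{|P_-|}\ge\frac\chi{24}. \tag{12}$$

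*Modes constant on each type.* These form an invariant subspace in both instances. On it, the Laplacian acts as $\frac\lambda2\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$, with $\lambda=4$ or $8$. After restricting to $\bar y=0$, the characteristic polynomial is the cubic
$$s^{-1}\Big[A_+A_-+\tfrac\lambda2(A_+B_-+A_-B_+)\Big].$$

Its constant coefficient is $\lambda\theta_2P_+P_-\mu$. The ratio of its linear to its constant coefficient is $\sum_j(1-\zeta_j)^{-1}$, summed over the three eigenvalues. This ratio has modulus at most $3/\gamma$. Expanding gives, for $\lambda=4$ and $\lambda=8$,
$$\left|\frac1{P_+}+\frac1{P_-}-\frac{h_-Q_+}{\theta_2P_+}-\frac{h_+Q_-}{\theta_2P_-}+\frac{2h_+h_-}{\lambda\theta_2}\right|\le\frac{6\mu}\gamma. \tag{13}$$
Taking the difference of the two expressions yields
$$\frac{|h_+h_-|}{4|\theta_2|}\le\frac{12\mu}\gamma. \tag{14}$$

*Case $|\theta_2|\lambda_u\le8$.* Here $1/|\theta_2|\ge\chi/2$. Since $|h_+h_-|\ge3/16$, (14) gives $\gamma\le512\mu/\chi$.

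*Case $|\theta_2|\lambda_u>8$.* By (11), $Q_\pm=(h_\pm P_\pm+t_\pm)/\lambda_u$ with $t_\pm\in(0,4)$. For $\lambda=8$, the expression in (13) equals
$$\sum_\pm\Big(1-\frac{h_\mp t_\pm}{\lambda_u\theta_2}\Big)\frac1{P_\pm}+\frac{2h_+h_-}{\theta_2}\Big(\frac18-\frac1{\lambda_u}\Big).$$
Both coefficients in the sum are at least $\frac12$, and $P_\pm$ share a sign. By (14), the last term has modulus at most $12\mu/\gamma$. So (12) and (13) give $\chi/48\le18\mu/\gamma$, that is, $\gamma\le864\mu/\chi$.

*The converse.* Take (3) with $\tau=1$ and $\alpha=c\,\alpha^\star$. Consider an eigenvalue $\zeta$ with $|\zeta|\ge1-w_l/8$. In this region,
$$|1/\Pi_w|\le Cw_l^{-3/2},\qquad |s/\Pi_w|\le C/w_l .$$
For $|\zeta|\ge1$, these follow from Lemma 1 and the maximum principle. For $|\zeta|<1$, the roots of $\Pi_w$ have modulus at most $1-w_l/4$. Hence $|\Pi_w(\zeta)|\ge\frac14|\Pi_w(\zeta/|\zeta|)|$, and Lemma 1 applies again.

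An eigenvector has $\omega\ne0$ and satisfies (5) with $G^i=h_i\omega^i$. In the root-mean-square norm over agents,
$$\|\hat\omega\|\le Ca\min\{w_l^{-1},\,|s|w_l^{-3/2}\}\,(\|\hat\omega\|+|\bar\omega|).$$
For small $c$, this gives $\|\hat\omega\|\le Ca|s|w_l^{-3/2}|\bar\omega|$, so $\bar\omega\ne0$.

The averaged equation $s\bar\omega=a\bar G$ then gives $|s+a\mu|\le|s|/4$. Therefore $|\zeta|\le1-\frac23a\mu$. All other eigenvalues have modulus below $1-w_l/8$. ∎

*Instability of (3).* For (3) on instance I, take the mode of type $+$ with $\lambda=4$. The product of its two eigenvalues is $1+P_+(h_+-\alpha^\star/\alpha)$, with $P_+>0$. This exceeds $1$ whenever $\alpha>4\alpha^\star$.

## Appendix E. Proof of Theorem 3

We have $\omega-\xi=\frac s{s+\nu}\omega$. So (5) is replaced by $H_1\hat\omega=a\hat G$, where
$$H_\theta=\frac{\Pi_w}s+\frac{\theta\nu s}{s+\nu},\qquad\theta\in[0,1].$$

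*Frequency bounds.* Let $\zeta=e^{\mathrm i\varphi}$ with $|\varphi|\le\pi$. Then $|s+\nu|^2=\nu^2+(1-\nu)|s|^2$, so the second term of $H_\theta$ has modulus at most $\min\{2\nu,|s|\}$. Also $w\ge256\nu^2$. There are three regions.

- If $|s|\le\nu$, then $|sH_\theta|\ge w(\frac12-\nu)-2\nu^2\ge\nu^2$.
- If $\cos(\varphi/2)\le\frac12$, then (6) gives $|\Pi_w|\ge\frac12$. Hence $|H_\theta|\ge\frac14-2\nu\ge\frac18$.
- Otherwise, (6) gives
$$\operatorname{Re}(e^{-\mathrm i\varphi/2}H_\theta)=\cos\frac\varphi2\,\Big(\frac w2+\frac{\theta\nu|s|^2}{|s+\nu|^2}\Big)\ge\frac{w+\theta\nu}4 .$$

Thus the monic cubic $s(s+\nu)H_\theta$ has no root on the unit circle, for any $\theta\in[0,1]$. Its roots lie inside the circle at $\theta=0$, and hence also at $\theta=1$. Moreover,
$$\Big|\frac1{H_1}\Big|\le\frac4\nu,\qquad \Big|\frac1{sH_1}\Big|\le\frac4{\nu\max\{\nu,|s|\}} .$$
The second function has mean square at most $C\nu^{-3}$ on the circle.

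*Deviation from the average.* Write $a=\vartheta\nu$, where $\vartheta\le c$, and use the notation of Appendix B. The difference $\bar\omega-\bar\xi$ satisfies
$$(\bar\omega-\bar\xi)_{k+1}=(1-2\nu)(\bar\omega-\bar\xi)_k+a\bar G_k .$$
So $\|\bar\omega-\bar\xi\|_K\le\vartheta U/2$ and $\|s\,\bar\omega\|_K\le2aU$.

Splitting $G=(G-D)+D$ as before gives
$$\|\hat\omega\|_K+\|\zeta\hat\omega\|_K\le C\vartheta(R+U+\nu^{-1/2}).$$
Identity (8) still holds, because the anchor term is constant within a round. For small $\vartheta$, therefore,
$$R\le2\sqrt{K\sigma}+C\vartheta(U+\nu^{-1/2}).$$

*Ascent.* The midpoint $o_k=(\bar\omega_k+\bar\xi_k)/2$ satisfies $o_{k+1}=o_k+\frac a2\bar G_k$ and $\|o-\bar\omega\|_K\le\vartheta U$. The argument for (7), applied at $o_k$, gives
$$\|\nabla J(o)\|_K^2+(1-a/2)U^2\le4/a+(R+\vartheta U)^2 .$$
Finally, $\Gamma\le\|\nabla J(o)\|_K+\vartheta U$ and $1/\nu\le1/a$. For small $\vartheta$, we conclude that $\Gamma^2+U^2\le C/a+CK\sigma$. ∎
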